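# The Price of Many Moment Constraints in Confidence Intervals for the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a mean from $n$ i.i.d. observations, given $d$ moment bounds $\mathbb E f_j(X)\le B_j$. Rana, Iyer, Deep and Juneja (2026) calibrate the $\mathrm{KL}_{\inf}$ interval for this problem with a threshold of order $d+\log(1/\delta)$, and leave its width and optimality open. We determine how far it can be improved. At each distribution, we compare the width of an interval with the smallest width that any valid interval can have there. For arbitrary constraints, the best achievable worst-case ratio has order $1+\min\{d,n\}/\log(1/\delta)$. The $\mathrm{KL}_{\inf}$ interval attains it, so no procedure can remove its linear dependence on $d$. If the $f_j$ are nondecreasing in $|x|$, the order is $(1+\min\{d,\log n\}/\log(1/\delta))^{1/2}$. If they are even and convex, as absolute moments are, the ratio is bounded by a universal constant, even for infinitely many constraints. In contrast, with $d$ absolute moments the $\mathrm{KL}_{\inf}$ interval can lose a factor of order $d/\log(1/\delta)$, whatever its threshold.

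## 1 Introduction

Suppose that we observe i.i.d. samples $X_1,\dots,X_n$ from a distribution $\eta$, and want an interval which contains the mean $m(\eta)$ with probability at least $1-\delta$. Without information about the tails, no useful interval exists (Bahadur and Savage, 1956). Such information often takes the form of moment bounds, which place $\eta$ in a known class
$$
\mathcal C=\{\kappa:\ \mathbb E_\kappa|X|<\infty,\quad \mathbb E_\kappa f_j(X)\le B_j,\ j=1,\dots,d\}.\tag{1}
$$

Rana et al. (2026) study the interval obtained by inverting the Kullback–Leibler projection $\mathrm{KL}_{\inf}$ onto such a class. For the class $\mathcal L$ with the single constraint $\mathbb E|X|^{1+\epsilon}\le B$, they prove that its width has the optimal rate at non-degenerate distributions which satisfy the constraint strictly. For $d$ constraints, they obtain a threshold which is free of $n$ but grows linearly in $d$. The width and optimality of this interval form their third open problem.

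A further constraint shrinks the class, but it also raises the threshold. We ask whether this cost comes from the calibration, from the statistic, or from the problem itself. Our benchmark at $\eta$ is the narrowest interval which is valid on all of $\mathcal C$ and is tuned to $\eta$. The *price* of a procedure is the largest ratio of its width to this benchmark.

Our results are the following.

1. **Lower bounds for all procedures.** With $d$ constraints, every procedure can be forced to pay a price linear in $\min\{d,n\}$. With monotone constraints, it can be forced to pay $\sqrt{\min\{d,\log n\}}$. Both bounds are sharp, including their dependence on $\delta$ (Theorem 1).
2. **The width of the KL-based interval.** This interval has the optimal price over arbitrary constraints. It can pay the same price for ordinary absolute moments, and no recalibration helps (Theorem 2). We also find its rate for polynomial tails when a single moment bound is attained (Corollary 3).
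3. **An interval with a constant price.** For any family of even convex constraints, a different interval is within a universal factor of the benchmark at every distribution and sample size (Theorem 4).

**Roadmap.** Section 2 states the main result and explains the lower bounds. Section 3 treats the KL-based interval, Section 4 constructs the new interval, and Section 5 lists open problems. The proofs are in Appendix A.

### 1.1 Related work

**The closest results.** Our benchmark is a median version of that of Cai, Low and Xia (2013), who bound it below by a local modulus of continuity and attain it in monotone and convex regression. Compton and Valiant (2025) study when two-point rates can be attained for location families, which are not convex. Blanchard, Carpentier and Gutzeit (2018) show by moment matching that testing a convex hypothesis about a $d$-dimensional Gaussian mean can require separation $\sqrt{d/n}$, up to logarithms. Our lower bounds establish a related effect for moment classes, without logarithmic losses. They use a random code. Hard instances built from exponentially many separated points appear in Goldreich, Goldwasser and Ron (1998) and Nemirovski (2000), and we use a second-moment form of the soft covering argument of Wyner (1975).

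**Heavy-tailed means and convex classes.** The *worst-case* error for a linear functional on a convex class is governed by a two-point modulus (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Lemma 7 below is a local form of this duality. Van Parys and Zwart (2026) find the exact worst-case error exponent under one even moment constraint. Dang, Lee, Song and Valiant (2023) give distribution-specific lower bounds for point estimation. Projecting a goodness-of-fit region onto the mean, as we do in Section 4, goes back to Anderson (1969); see also Romano and Wolf (2000). These works do not address the dependence on the number of constraints.

## 2 Main result and proof idea

### 2.1 Setup

Throughout, $n\ge1$, $0<\delta\le1/16$, and
$$
\ell=\log(1/\delta),\qquad s=\min\{1,\ell/n\}.
$$
The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We write $\hat\eta_n$ for the empirical distribution and $\delta_y$ for the point mass at $y$.

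A *moment class* is a class (1) with Borel functions $f_j:\mathbb R\to[0,\infty)$, such that some member satisfies all constraints strictly and the set of means is bounded. Let $J$ be the closure of this set. The class is *monotone* if each $f_j(y)$ is a nondecreasing function of $|y|$. It is an *Orlicz class* if each $f_j$ is even and convex, and in this case we also allow infinitely many constraints. Orlicz classes are monotone. They include those defined by absolute moments of order at least one, or by bounds on $\mathbb Ee^{tX^2}$ with $t>0$.

A *procedure* $\pi$ reports a possibly randomized interval $I^\pi$ with universally measurable endpoints. It is *valid* if $\mathbb P_\kappa\{m(\kappa)\in I^\pi\}\ge1-\delta$ for every $\kappa\in\mathcal C$. Its median width and the benchmark are
$$
w_\pi(\eta)=\inf\{w:\mathbb P_\eta(|I^\pi|\le w)\ge1/2\},\qquad w^*(\eta)=\inf_{\pi\text{ valid}}w_\pi(\eta).
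$$
The *price* of $\pi$ is the least $\Gamma\in[1,\infty]$ such that $w_\pi(\eta)\le\Gamma w^*(\eta)$ for all $\eta\in\mathcal C$. Let $\Gamma^*(\mathcal C)$ be the infimum of the prices of valid procedures.

### 2.2 Main result

**Theorem 1.** *Let $n,d\ge1$ and $0<\delta\le1/16$. The following suprema are over classes with at most $d$ constraints.*

*(a) Over all moment classes,*
$$
\sup_{\mathcal C}\Gamma^*(\mathcal C)\asymp1+\frac{\min\{d,n\}}{\ell}.
$$

*(b) Over monotone classes,*
$$
\sup_{\mathcal C}\Gamma^*(\mathcal C)\asymp\Lambda:=\sqrt{1+\frac{\min\{d,\log n\}}{\ell}}.
$$

*(c) Over Orlicz classes, $\sup_{\mathcal C}\Gamma^*(\mathcal C)\asymp1$. This also holds for infinitely many constraints.*

*The lower bounds remain true if one of the constraints is required to be $\mathbb E|X|^{1+\epsilon}\le B$, for any given $\epsilon,B>0$.*

The lower bounds are proved in Appendix A.1, with classes that depend on $n$ and $d$. The upper bounds follow from Theorems 2(a) and 4. Part (b) shows that, when the number of constraints is unrestricted, a factor which grows with $n$ is unavoidable even at a sample size fixed in advance.

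### 2.3 A proof sketch of the lower bounds

We take distributions $\eta_\theta$, indexed by $\theta\in\{0,1\}^D$, which are supported very near zero. Under $\eta_\theta$, constraint $k$ has slack about $\theta_k$. The sample reveals only a small constant amount of information about each coordinate of $\theta$.

We then choose exponentially many codewords $\theta^i$ and assign a remote point $y_i$ to each. Mass at $y_i$ uses slack essentially only in the constraints with $\theta_k^i=1$. Hence $\eta_{\theta^i}$ can carry an undetectable atom at $y_i$ which shifts its mean by a constant, and every valid interval is wide at $\eta_{\theta^i}$.

A typical $\theta$ lacks slack in many of the constraints needed by each codeword. A procedure tuned to $\theta$ adds up its tight constraints and rules out all remote atoms with a single test, so the benchmark at $\eta_\theta$ is small. However, a random codeword and a uniformly random $\theta$ produce almost the same distribution of data. A single procedure must therefore be wide at some typical $\theta$ as well.

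## 3 Width of the KL-based interval

We use the dual form of the statistic. Call a function
$$
h(y)=1-\lambda_0(y-x)-\sum_{j=1}^d\lambda_j(B_j-f_j(y)),\qquad\lambda_0\in\mathbb R,\quad\lambda_1,\dots,\lambda_d\ge0,
$$
*admissible at $x$* if it is nonnegative on $\mathbb R$. Let $T_n(x)$ be the supremum of $\sum_i\log h(X_i)$ over these functions. By the duality results of Rana et al. (2026, Appendix A.7), $T_n(x)=n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)$ in the interior of $J$. Following their convention, $I^{\mathrm{KL}}(\beta)$ is the smallest closed interval containing $\{x\in J:T_n(x)\le\beta\}$, and it is $J$ if this set is empty.

Call $\beta\ge0$ *calibrated* if $\mathbb P_\eta\{T_n(m(\eta))>\beta\}\le\delta$ for all $\eta\in\mathcal C$. Rana et al. (2026, Section 4 and Appendix A.2) prove the following bound. Let $Y_i$ be independent integrable vectors in $\mathbb R^r$. Suppose that $1+\langle\lambda,Y_i\rangle$ is nonnegative with mean at most one for all $\lambda$ in a compact convex set containing the origin. Then the maximum over this set satisfies
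$$
\mathbb E\max_\lambda\prod_i(1+\langle\lambda,Y_i\rangle)^{\vartheta}\le(1-\vartheta)^{-r},\qquad0<\vartheta<1.
$$
Exhaust the admissible multipliers by compact convex sets and take $\vartheta=1/2$. Markov's inequality then shows that $2\ell+2(d+1)\log2$ is calibrated. So is their smaller threshold, which optimizes $\vartheta$.

**Theorem 2.** *(a) (Upper bound.) For every moment class with finitely many constraints and every calibrated $\beta$, the price of $I^{\mathrm{KL}}(\beta)$ is at most $C(1+\min\{\beta,n\}/\ell)$.*

*(b) (Lower bound.) Let $d\ge1000$, and consider the Orlicz class defined by*
$$
\mathbb E|X|^p\le e^{2p^2},\qquad p=2,\dots,d+1.
$$
*For all $n\ge n_0(d,\delta)$ and every threshold $\beta\ge0$, there is an $\eta$ in this class at which the median width of $I^{\mathrm{KL}}(\beta)$ is at least $\frac{d}{40\ell}\,w^*(\eta)$.*

The proof is in Appendix A.3. For $d=1$, part (a) shows that the interval of Rana et al. is optimal up to a universal constant at every distribution, with or without moment slack. This covers their main experiments, in which the moment bound is attained and their theory does not determine the rate.

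**Corollary 3.** *Let $\mathcal C=\mathcal L$ and $\mathbb E_\eta|X|^{1+\epsilon}=B$. Suppose that $t^\alpha\eta(|X|>t)$ is bounded away from zero and infinity for large $t$, where $1+\epsilon<\alpha<2$. As $\ell/n\to0$, both $w^*(\eta)$ and the median width of the KL-based interval with their threshold have order $(\ell/n)^{1-1/\alpha}$, with constants depending on $\eta$ and $\epsilon$.*

For $\alpha=1.3$, the exponent is $0.231$. Their tabulated widths for this Pareto distribution, $2.655$ at $n=10^3$ and $1.572$ at $n=10^4$, give $0.228$.

## 4 An interval for monotone constraints

Let $\psi(t)=\max\{-1,\min\{t,1\}\}$ and $K=400$, and let $C_0$ be a sufficiently large universal constant. A *ray* is a set of the form $H$ or $\{y:|y|\in H\}$, where $H$ is a half-line, the empty set or $\mathbb R$. We subject each candidate $\kappa$ to three tests.

**(T1)** For every ray $A$, we have $\hat\eta_n(A)\le2\kappa(A)+7s$ and $\kappa(A)\le2\hat\eta_n(A)+7s$.

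**(T2)** For every affine function $a$ with $\mathbb E_\kappa\psi(a)^2<Ks$ and every $t\in\mathbb R$,
$$
|(\mathbb E_{\hat\eta_n}-\mathbb E_\kappa)(\psi(a)-t)_+|\le C_0s.
$$

**(T3)** For every $b=\lambda_0+\sum_j\lambda_jf_j$ with $\lambda_0\in\mathbb R$, $\lambda_1,\dots,\lambda_d\ge0$ and $\mathbb E_\kappa\psi(b)^2<Ks$,
$$
|(\mathbb E_{\hat\eta_n}-\mathbb E_\kappa)\psi(b)|\le C_0\Lambda s.
$$

For an Orlicz class, (T3) is omitted. Let $I^{\mathrm{fit}}$ be the smallest closed interval containing the means of all $\kappa\in\mathcal C$ which pass. Each test can be checked on rational parameters, so the passing pairs of samples and distributions form a Borel set. The endpoints are therefore universally measurable.

**Theorem 4.** *Let $\mathcal C$ be monotone and $\eta\in\mathcal C$. With probability at least $1-\delta$, the interval $I^{\mathrm{fit}}$ contains $m(\eta)$ and has width at most $C\Lambda w^*(\eta)$. For an Orlicz class with any number of constraints, the width bound is $Cw^*(\eta)$.*

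The proof is in Appendix A.4. Tests (T1) and (T2) do not involve the constraints. Hence, the guarantee holds on one event for all Orlicz classes containing $\eta$.

## 5 Conclusion and open problems

The linear dependence on $d$ in the KL-based interval is unavoidable for arbitrary constraints. For absolute moments, it is caused by the statistic and can be removed entirely. Three questions remain.

1. *Constants and computation.* Our constants are large, and $I^{\mathrm{fit}}$ is defined by an infinite-dimensional optimization. We make no claim about its numerical performance, and a practical version would be useful.
2. *One-sided bounds.* Lemma 8 uses both ends of the interval. It does not determine the price for one endpoint alone.
3. *Convex constraints without a common centre.* The sharp price is open for constraints such as $\mathbb E|X-c_j|^p\le B_j$.

## References

- Anderson, T. W. (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI* 43.
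- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
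- Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *J. ACM* 45.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.
- Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.
- Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.
- Rana, A., Iyer, S. R., Deep, V. and Juneja, S. (2026). Optimal rate confidence interval for heavy-tailed means. arXiv preprint.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
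- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## Appendix A. Proofs

Appendix A.1 proves the lower bounds of Theorem 1. Appendix A.2 develops a local modulus, which is applied to the KL-based interval in Appendix A.3 and to $I^{\mathrm{fit}}$ in Appendix A.4.

### A.1 The lower bounds in Theorem 1

Both bounds follow from one construction.

**Lemma 5.** *There is a universal $D_0\ge4$ such that the following holds for every integer $D\ge D_0$. Let $\eta_\theta$, $\theta\in\{0,1\}^D$, be distributions on the points $x_k=k/D^2$, $0\le k\le D$. Let $r_1,\dots,r_D$ be bounded nonnegative Borel functions, and let $\Delta\ge0$. Assume the following.*

*(i) There is a distribution $\eta_*$ with $\chi^2(\eta_\theta\|\eta_*)\le D/(100n)$ for all $\theta$.*

*(ii) There are constants $\bar r_k$ with $\mathbb E_{\eta_\theta}r_k=\bar r_k-\theta_k$.*

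*(iii) For each $\theta$, with $R=\sum_{k:\theta_k=0}r_k$, there is a statistic $\hat R$ such that*
$$
\mathbb P_\kappa\{\hat R\le\mathbb E_\kappa R\}\ge1-\delta\ \text{ for every }\kappa,\qquad\mathbb P_{\eta_\theta}\{\hat R\ge\mathbb E_{\eta_\theta}R-\Delta\}\ge\tfrac12.
$$

*Then there is a moment class with $D+1$ constraints, one of which is $\mathbb E|X|^{1+\epsilon}\le B$, such that $\Gamma^*(\mathcal C)\ge D/(72+64\Delta)$. The class is monotone if every $r_k$ is a nondecreasing function of $|y|$.*

*Proof.* We choose a code, define the class, bound the benchmark above, and bound the width of any valid procedure below.

*Step 1: the code.* Draw $\theta^1,\dots,\theta^N$ independently and uniformly, where $N=\lceil e^{D/64}\rceil$. Call $\theta$ *typical* if
$$
\#\{k:\theta_k=0,\ \theta_k^i=1\}\ge D/8\qquad\text{for every }i.
$$
For uniform $\theta$, each count is binomial with parameters $D$ and $1/4$. By Hoeffding's inequality, the expected fraction of atypical $\theta$ is at most $Ne^{-D/32}$.

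Let $P=2^{-D}\sum_\theta\eta_\theta^{\otimes n}$ and $P'=N^{-1}\sum_i\eta_{\theta^i}^{\otimes n}$. By (i), each density $d\eta_\theta^{\otimes n}/d\eta_*^{\otimes n}$ has second moment at most $e^{D/100}$ under $\eta_*^{\otimes n}$. The density of $P'$ is an average of $N$ independent random densities whose mean is the density of $P$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\,\mathrm{TV}(P,P')\le\tfrac12(e^{D/100}/N)^{1/2}.
$$
Both bounds tend to zero as $D\to\infty$. For $D\ge D_0$, we can thus fix a code for which the atypical fraction and $\mathrm{TV}(P,P')$ are each at most $1/20$.

*Step 2: the class.* Set $y_0=1/D$, $y_1=\max\{10n,\,D\max_k\sup r_k\}$, and $y_{i+1}=Dy_i$ for $i\ge1$. Define
$$
h_k(y)=\begin{cases}0,&|y|\le y_0,\\ y_i,&y_{i-1}<|y|\le y_i\text{ and }\theta_k^i=1,\\ y_{i-1},&y_{i-1}<|y|\le y_i\text{ and }\theta_k^i=0,\\ |y|,&|y|>y_N.\end{cases}
$$
Each $h_k$ is nondecreasing in $|y|$. Let $\mathcal C$ be defined by
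$$
\mathbb E(r_k+h_k)\le\bar r_k+1/D\quad(1\le k\le D),\qquad\mathbb E|X|^{1+\epsilon}\le y_N^{1+\epsilon}.
$$
A dilation turns the last bound into any prescribed $B$ without changing the price. Every $\eta_\theta$ satisfies all constraints strictly.

*Step 3: the benchmark.* Let $\theta$ be typical. Then
$$
\sum_{k:\theta_k=0}h_k(y)\ge\frac D8\Bigl(|y|-\frac1D\Bigr)\qquad\text{for all }y.
$$
Adding the constraints with $\theta_k=0$ and using (ii), we obtain for every $\kappa\in\mathcal C$ that
$$
|m(\kappa)|\le\frac{9+8(\mathbb E_{\eta_\theta}R-\mathbb E_\kappa R)}D.
$$
By (iii), the interval centred at zero with radius $(9+8(\mathbb E_{\eta_\theta}R-\hat R)_+)/D$ is valid, and
$$
w^*(\eta_\theta)\le(18+16\Delta)/D.\tag{2}
$$

*Step 4: an arbitrary procedure.* Let $\kappa_i=(1-\frac1{2y_i})\eta_{\theta^i}+\frac1{2y_i}\delta_{y_i}$. Since $r_k(y_i)\le y_i/D$ and $h_k(y_i)\le y_i(\theta_k^i+1/D)$,
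$$
\mathbb E_{\kappa_i}(r_k+h_k)\le\bar r_k-\theta_k^i+\frac1{2D}+\frac12\Bigl(\theta_k^i+\frac1D\Bigr)\le\bar r_k+\frac1D.
$$
Thus $\kappa_i\in\mathcal C$. Moreover, $m(\kappa_i)\ge1/2$, $m(\eta_{\theta^i})\le1/4$, and the two sample distributions differ by at most $n/(2y_i)\le1/20$ in total variation.

Under $\eta_{\theta^i}$, a valid interval therefore contains both means with probability at least $1-2\delta-1/20$. Average over $i$, replace $P'$ by $P$, and discard the atypical $\theta$. Some typical $\theta$ then satisfies
$$
\mathbb P_{\eta_\theta}\{|I^\pi|\ge1/4\}\ge1-2\delta-3/20>1/2.
$$
Hence $w_\pi(\eta_\theta)\ge1/4$, and (2) completes the proof. ∎

*Proof of the lower bounds in Theorem 1.* Prices are at least one by definition, which gives the lower bound in (c). It also settles (a) and (b) when the integer $D$ chosen below is smaller than $D_0$.

*Part (a).* Take $D=\min\{d-1,n\}$. Let $\eta_\theta$ put mass $\theta_k/(200n)$ at $x_k$ for $k\ge1$, and the rest at zero. Let $\eta_*=\eta_{(1,\dots,1)}$. With $q=D/(200n)$, we have $\chi^2(\eta_\theta\|\eta_*)\le q+q^2/(1-q)\le2q$, which is (i). The functions $r_k(y)=200n\,\mathbf 1\{y\ne x_k\}$ satisfy (ii).

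For (iii), let $A=\{x_k:k\ge1,\ \theta_k=0\}$, so that $\mathbb E_\kappa R=\mathbb E_{\eta_\theta}R-200n\,\kappa(A)$. Set $\hat R=\mathbb E_{\eta_\theta}R-200\ell$ if no observation lies in $A$, and $\hat R=0$ otherwise. If $\kappa(A)>\ell/n$, the sample avoids $A$ with probability at most $\delta$. Under $\eta_\theta$, it avoids $A$ almost surely. Thus $\Delta=200\ell$, and Lemma 5 gives $\Gamma^*(\mathcal C)\ge cD/\ell$.

*Part (b).* Take $D=\min\{d-1,\lfloor\log_4n\rfloor\}$, and define, for $1\le k\le D$,
$$
\eta_\theta(X\ge x_k)=4^{-k}-\frac{\theta_k2^{-k}}{20\sqrt n},\qquad r_k(y)=20\sqrt n\,2^k\,\mathbf 1\{|y|\ge x_k\}.
$$
Let $\eta_*=\eta_{(0,\dots,0)}$. Its mass at $x_k$ is at least $\frac34 4^{-k}$ for $0\le k\le D$. The mass of $\eta_\theta$ differs from this by at most $2^{-k}/(20\sqrt n)\le4^{-k}/20$. Hence $\eta_\theta$ is a distribution, and $\chi^2(\eta_\theta\|\eta_*)\le(D+1)/(300n)$. This proves (i), and (ii) is immediate.

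For (iii), set $\lambda=\sqrt{\ell/D}/n$ and
$$
\hat R=\mathbb E_{\hat\eta_n}R-\frac\lambda2\mathbb E_{\hat\eta_n}R^2-\frac\ell{n\lambda}.
$$
Since $e^{t-t^2/2}\le1+t$ for $t\ge0$, we have $\mathbb E_\kappa e^{n\lambda\hat R}\le\delta e^{n\lambda\mathbb E_\kappa R}$. Markov's inequality gives the first requirement.

Next, $R(0)=0$ and $R(x_k)\le40\sqrt n\,2^k$, so $\mathbb E_{\eta_\theta}R^2\le1600nD$. By the inequalities of Chebyshev and Markov, each of
$$
\mathbb E_{\hat\eta_n}R\ge\mathbb E_{\eta_\theta}R-80\sqrt D,\qquad\mathbb E_{\hat\eta_n}R^2\le6400nD
$$
has probability at least $3/4$ under $\eta_\theta$. Thus $\Delta=3300\sqrt{\ell D}$ works, and $\Gamma^*(\mathcal C)\ge c\sqrt{D/\ell}$. ∎

### A.2 The local modulus

Fix $\eta\in\mathcal C$. Let $\mathcal N$ be the set of probability measures
$$
(1+v)\eta+\mu,\qquad|v|\le1,\quad\mathbb E_\eta v^2\le s,\quad\mu\ge0,\quad\mu(\mathbb R)\le s.
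$$
This set is convex. By the Jordan decomposition of $\kappa-\eta$, it contains every $\kappa$ with $\mathrm{TV}(\kappa,\eta)\le s$. Define
$$
\omega=\sup\{|m(\kappa)-m(\eta)|:\kappa\in\mathcal C\cap\mathcal N\},\qquad\tau=\omega/s.
$$

**Lemma 6.** *(a) $w^*(\eta)\ge\omega/5$.*

*(b) Every $\kappa\in\mathcal C$ satisfies $|m(\kappa)-m(\eta)|\le\omega\max\{1,\mathrm{TV}(\kappa,\eta)/s\}$. In particular, $|J|\le2\tau$.*

*Proof.* For (a), let $\kappa=(1+v)\eta+\mu\in\mathcal C\cap\mathcal N$ and $\kappa'=\frac45\eta+\frac15\kappa\in\mathcal C$. Since $-\mathbb E_\eta v=\mu(\mathbb R)\le s$,
$$
\mathbb E_\eta\frac{d\eta}{d\kappa'}\le\mathbb E_\eta\frac1{1+v/5}\le\mathbb E_\eta\Bigl(1-\frac v5+\frac{v^2}{20}\Bigr)\le1+\frac s4.
$$
By the Cauchy–Schwarz inequality, a valid interval misses $m(\kappa')$ with $\mathbb P_\eta$-probability at most $(\delta e^{ns/4})^{1/2}\le\delta^{3/8}$. It therefore contains both $m(\eta)$ and $m(\kappa')$ with probability at least $1-\delta-\delta^{3/8}>1/2$.

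For (b), mix $\kappa$ with $\eta$ until the total variation distance is at most $s$. ∎

If $\omega=0$, then $J$ is a point. If $s=1$, then $|J|\le2\omega$, and every distribution passes (T1)–(T3) provided that $C_0\ge2$. The width bounds are trivial in both cases, so in proving them we assume that $\omega>0$ and $s=\ell/n$.

Write $\rho(t)=t\psi(t)=\min\{t^2,|t|\}$. We shall use
$$
\psi(t)^2\le\rho(t),\qquad|t-\psi(t)|\le\rho(t),\qquad\rho(t+t')\le4\rho(t)+4\rho(t').\tag{3}
$$

**Lemma 7.** *Let $d<\infty$ and $\varsigma\in\{-1,1\}$. There are $\lambda_1,\dots,\lambda_d\ge0$ such that*
$$
g(y)=\varsigma y-\sum_j\lambda_j(f_j(y)-B_j),\qquad\bar g=\mathbb E_\eta g,\qquad u=(\bar g-g)/\tau
$$
*satisfy $\bar g\le\varsigma m(\eta)+\omega$, $u\ge-1$ on $\mathbb R$, and $\mathbb E_\eta\rho(u)\le2s$.*

*Proof.* Let $\mathcal N'$ be the convex set of members of $\mathcal N$ under which $|X|$ and all $f_j$ are integrable. The supremum of $\varsigma m(\kappa)$ over $\mathcal N'$, subject to the $d$ constraints, is at most $\varsigma m(\eta)+\omega$. If $\kappa_0$ satisfies the constraints strictly, so does $(1-s)\eta+s\kappa_0\in\mathcal N'$.

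By the Lagrange multiplier theorem under Slater's condition (Luenberger, 1969, Section 8.3), there are $\lambda_j\ge0$ with $\mathbb E_\kappa g\le\varsigma m(\eta)+\omega$ for all $\kappa\in\mathcal N'$. Taking $\kappa=\eta$ gives the first claim. Since $\eta\in\mathcal C$, we also have $\bar g\ge\varsigma m(\eta)$, and hence
$$
\mathbb E_\kappa u\ge-s\qquad(\kappa\in\mathcal N').
$$
As $\mathbb E_\eta u=0$, the choice $\kappa=(1-s)\eta+s\delta_y$ gives $u(y)\ge-1$.

Finally, suppose that $Q=\mathbb E_\eta\rho(u)>0$. Let $t=\min\{1/2,\sqrt{s/Q}\}$ and $v=-t(\psi(u)-\mathbb E_\eta\psi(u))$. Then $\kappa=(1+v)\eta\in\mathcal N'$ and $\mathbb E_\kappa u=-tQ$. Thus $tQ\le s$, which implies $Q\le2s$. ∎

For monotone classes, the modulus also controls the spread of $X$ itself.

**Lemma 8.** *If $\mathcal C$ is monotone, there is an $x_*\in\mathbb R$ with $\mathbb E_\eta\rho((X-x_*)/\tau)\le16s$.*

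*Proof.* Let $X,X'$ be independent with distribution $\eta$, and let $Q=\mathbb E\rho((X-X')/\tau)$. By conditioning on $X'$, it suffices to show that $Q\le16s$. Assume $Q>0$, and define the antisymmetric kernels
$$
k_1(x,x')=\psi\Bigl(\frac{x-x'}\tau\Bigr)\mathbf 1\{x+x'<0\},\qquad k_2(x,x')=-\psi\Bigl(\frac{x-x'}\tau\Bigr)\mathbf 1\{x+x'\ge0\}.
$$
The functions $v_i(x)=\mathbb Ek_i(x,X')$ satisfy $|v_i|\le1$, $\mathbb E_\eta v_i=0$ and $\mathbb E_\eta v_i^2\le Q$. For integrable $f$,
$$
\mathbb E_\eta[v_if]=\tfrac12\mathbb E\bigl[k_i(X,X')(f(X)-f(X'))\bigr].
$$
Since $k_i(x,x')>0$ implies $|x|\le|x'|$, this is nonpositive for every $f=f_j$. Hence $(1+tv_i)\eta\in\mathcal C\cap\mathcal N$ for $t=\min\{1,\sqrt{s/Q}\}$. Taking $f(x)=x$, we obtain
$$
t\tau Q/2=t\,\mathbb E_\eta[(v_1-v_2)X]\le2\omega=2\tau s.
$$
Thus $tQ\le4s$, which implies $Q\le16s$. ∎

### A.3 The KL-based interval

*Proof of Theorem 2(a).* Let $\gamma=4(\beta+7\ell)/n$, and suppose first that $\gamma\le1/2$. Fix $\varsigma$, and take $g,\bar g,u$ from Lemma 7. If $\varsigma x\ge\bar g+\gamma\tau$, then
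$$
h=1+\frac{\varsigma x-g}{2\tau}\ge1+\frac{\psi(u)+\gamma}2\ge\frac12
$$
is admissible at $x$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we get
$$
\log h\ge\varphi+\gamma/4,\qquad\varphi=\tfrac12(\psi(u)-\psi(u)^2).
$$
By (3) and Lemma 7, $\mathbb E_\eta\varphi\ge-2s$ and $\mathbb E_\eta\varphi^2\le2s$. Chebyshev's inequality gives $\sum_i\varphi(X_i)\ge-6\ell$, except with probability at most $1/(8\ell)<1/16$. On this event, $T_n(x)\ge\beta+\ell$ for all such $x$.

Now use both signs and the calibration of $\beta$. With probability at least $13/16$, the acceptance set is nonempty and lies within $\omega+\gamma\tau$ of $m(\eta)$. If instead $\gamma>1/2$, then $|J|\le2\tau\le4\gamma\tau$. In both cases, the median width is at most
$$
\min\{2\tau,\,2\omega+4\gamma\tau\}\le C\omega\bigl(1+\min\{\beta,n\}/\ell\bigr).\tag{4}
$$
Lemma 6(a) completes the proof. ∎

*Proof of Theorem 2(b).* Small thresholds fail at a lognormal distribution, and large ones fail at $\delta_0$. In neither case does the required size of $n$ depend on $\beta$.

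*The case $\beta\le d/20$.* Let $\eta$ be the distribution of $e^{2Z}$, with $Z$ standard normal. It attains all the moment bounds. Let $\xi_p(y)$ be $|y|^p$, standardized to have mean zero and variance one under $\eta$. The covariance matrix $\Sigma$ of the vector $\xi$ satisfies
$$
0\le\Sigma_{pq}=\frac{e^{4pq}-1}{\sqrt{(e^{4p^2}-1)(e^{4q^2}-1)}}\le\frac{e^{-2(p-q)^2}}{1-e^{-16}}.
$$
Its row sums are less than $2$, so $\Sigma\preceq2I$.

Each $\xi_p$ is bounded below. For large $n$, the functions $h_t=1+\langle t,\xi\rangle/\sqrt n$, $t\in\{0,1/2\}^d$, are therefore admissible at every $x$, with $\lambda_0=0$. By Taylor expansion and the central limit theorem, $\max_t\sum_i\log h_t(X_i)$ converges in distribution to
$$
\max_t\bigl\{\langle t,G\rangle-\tfrac12t^\top\Sigma t\bigr\}\ge V:=\sum_p(G_p/2-1/4)_+,\qquad G\sim N(0,\Sigma).
$$
Here $\mathbb EV=\frac d2\mathbb E(Z-\frac12)_+>0.09d$, and the Gaussian Poincaré inequality gives $\operatorname{Var}V\le d/2$. Thus $\mathbb P\{V>d/20\}>2/3$ for $d\ge1000$.

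For large $n$, the acceptance set is consequently empty with probability greater than $1/2$, and the median width is $|J|>0$. On the other hand, Chebyshev's interval gives $w^*(\eta)\le2e^4/\sqrt{n\delta}$. The ratio tends to infinity.

*The case $\beta>d/20$.* Let $\eta=\delta_0$, and define the increasing function
$$
z_n(t)=\min_{2\le p\le d+1}e^{2p}(1-e^{-t/n})^{1-1/p}.
$$
With $q=1-e^{-\beta/n}$ and $x=\pm z_n(\beta)$, the distribution $\kappa=(1-q)\delta_0+q\delta_{x/q}$ belongs to the class and has mean $x$. Every $h$ admissible at $x$ satisfies $(1-q)h(0)\le\mathbb E_\kappa h\le1$. Hence $T_n(x)\le\beta$ on the all-zero sample, and the width is at least $2z_n(d/20)$.

Compare this with the procedure which reports $[-z_n(\ell),z_n(\ell)]$ on the all-zero sample and $J$ otherwise. By Hölder's inequality, $|m(\kappa)|\le e^{2p}\kappa(X\ne0)^{1-1/p}$ for every $\kappa$ in the class and every $p$. If $|m(\kappa)|>z_n(\ell)$, the all-zero sample therefore has probability less than $\delta$. The procedure is valid, so $w^*(\delta_0)\le2z_n(\ell)$. Finally,
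$$
\lim_{n\to\infty}\frac{z_n(d/20)}{z_n(\ell)}=\Bigl(\frac d{20\ell}\Bigr)^{d/(d+1)}>\frac d{40\ell},
$$
because $d^{1/(d+1)}<2$. ∎

*Proof of Corollary 3.* By Lemma 6(a) and (4), both widths have order $\omega$. Let $z=s^{-1/\alpha}$ and $p=1+\epsilon$. We show that $\omega$ has order $sz$.

For a small constant $c_\eta>0$ and small $s$, one of the sets $\{\pm X>c_\eta z\}$ has probability at least $s$. Moving mass $s$ from it to zero gives $\omega\ge c_\eta sz$.

Conversely, let $g(y)=\varsigma y-z^{1-p}|y|^p$, so that $g\le z$. Every $\kappa=(1+v)\eta+\mu\in\mathcal L\cap\mathcal N$ has $\mathbb E_\kappa|X|^p\le\mathbb E_\eta|X|^p$. Therefore,
$$
\begin{aligned}
\varsigma(m(\kappa)-m(\eta))&\le\mathbb E_\eta[vg]+\int g\,d\mu\\
&\le2\sqrt{s\,\mathbb E_\eta[X^2;|X|\le z]}+2z^{1-p}\,\mathbb E_\eta[|X|^p;|X|>z]+sz.
\end{aligned}
$$
The two truncated moments are $O(z^{2-\alpha})$ and $O(z^{p-\alpha})$, so each term is $O(sz)$. ∎

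### A.4 Proof of Theorem 4

We use two standard facts. For a countable class of functions $\varphi$ with $|\varphi|\le1$, write $Z=\sup_\varphi|(\mathbb E_{\hat\eta_n}-\mathbb E_\eta)\varphi|$.

- **(E1)** If $\mathbb E_\eta\varphi^2\le\sigma^2$ throughout the class, then $Z\le2\mathbb EZ+C(\sigma\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$ (Bousquet, 2002).
- **(E2)** If the class is VC-subgraph with universally bounded index and has envelope $\Phi$, then $\mathbb EZ^2\le C\,\mathbb E_\eta\Phi^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Lemma 9.** *If $C_0$ is large enough, the true distribution $\eta$ passes the tests with probability at least $1-\delta$.*

*Proof.* We show that each test fails with probability at most $\delta/3$. As noted above, we may assume that $s=\ell/n$.

*Test (T1).* Let $N(t)$ count the points in $[0,t]$ among $n$ independent uniform variables on $[0,1]$. Markov's inequality for $e^{\pm N(j/n)}$ gives
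$$
\mathbb P\{N(j/n)\ge2j+3\ell\}\le\delta^3e^{-j/4},\qquad\mathbb P\{N(j/n)\le j/2-3\ell\}\le\delta^3e^{-j/8}.
$$
These probabilities sum over $0\le j\le n$ to at most $14\delta^3$. Outside these events, monotonicity gives $N(t)\le2nt+7\ell$ and $nt\le2N(t)+7\ell$ for all $t$. Apply the quantile transformation to each of $\pm X$ and $\pm|X|$. The total failure probability is at most $56\delta^3<\delta/3$.

*A common step for (T2) and (T3).* Put $\sigma^2=Ks$. In (T2), we may subtract a constant and use $\varphi=(\psi(a)-t)_+-(-t)_+$, which satisfies $|\varphi|\le|\psi(a)|$. By (E1) with $x=2\ell$, it suffices to prove $\mathbb EZ\le Cs$ for (T2), and $\mathbb EZ\le C\Lambda s$ for (T3).

Let $\mathcal V$ be the set of functions $a$, respectively $b$, which occur in the test for $\kappa=\eta$. Let $G=\bigcup_{f\in\mathcal V}\{|f|>1\}$. Each set $\{f>1\}$ or $\{f<-1\}$ is a ray of probability at most $\sigma^2$. These rays form two nested families, so $\eta(G)\le2\sigma^2$.

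Outside $G$, we have $\psi(f)=f$. The functions $f\mathbf 1_{G^c}$ have $L^2(\eta)$ norm at most $\sigma$. They span a space of dimension at most $2$, respectively $d+1$. Let $(e_i)$ be an orthonormal basis of this space.

*Test (T2).* Up to a null set, the class has envelope $\mathbf 1_G+\sigma(\sum_ie_i^2)^{1/2}$, whose norm is at most $3\sigma$. Its members are piecewise affine with at most three pieces, so its VC-subgraph index is universally bounded. By (E2), $\mathbb EZ\le C\sigma/\sqrt n\le Cs$.

*Test (T3).* Splitting at $G$ and expanding in the basis gives
$$
\mathbb EZ\le2\eta(G)+\sigma\sqrt{(d+1)/n}\le Cs\sqrt{1+d/\ell}.
$$
It remains to prove the same bound with $\log n$ in place of $d$. The positive and negative parts of $\psi(b)$ are monotone functions of $|y|$. Let $\varphi$ be either of them. Let $t_k$ be the length of the set of $t\in(0,1)$ with $2^{-k-1}<\eta(\varphi>t)\le2^{-k}$. Then
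$$
\sum_{k\ge0}2^{-k-1}t_k^2\le\int_0^12t\,\eta(\varphi>t)\,dt\le\sigma^2.
$$
Let $Z_k$ be the supremum of $|\hat\eta_n(A)-\eta(A)|$ over rays with $\eta(A)\le2^{-k}$. Their union has probability at most $4\cdot2^{-k}$, so (E2) gives $\mathbb EZ_k^2\le C2^{-k}/n$. With $k^*=\lceil\log_2n\rceil$, integration over level sets yields
$$
|(\mathbb E_{\hat\eta_n}-\mathbb E_\eta)\varphi|\le Z_{k^*}+\sum_{k<k^*}t_kZ_k\le Z_{k^*}+\sigma\Bigl(2\sum_{k<k^*}2^kZ_k^2\Bigr)^{1/2}.
$$
The right-hand side does not depend on $\varphi$. Its expectation is at most $C(1/n+\sigma\sqrt{k^*/n})\le Cs\sqrt{1+(\log n)/\ell}$. ∎

*Proof of Theorem 4.* By Lemmas 6(a) and 9, it suffices to prove a deterministic statement. If $\eta,\kappa\in\mathcal C$ both pass, then $|m(\kappa)-m(\eta)|\le C\Lambda\omega$, with $\Lambda$ replaced by $1$ for an Orlicz class.

By (T1), $\kappa(A)\le4\eta(A)+21s$ for every ray $A$. If $f$ is monotone in $y$ or in $|y|$, then $\{|f|>t\}$ is a disjoint union of two rays. Integrating against $2t\,dt$ over $(0,1)$ gives
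$$
\mathbb E_\kappa\psi(f)^2\le4\,\mathbb E_\eta\psi(f)^2+42s.\tag{5}
$$
Fix $x_*$ as in Lemma 8.

*Monotone classes.* Fix $\varsigma$, and take $g,\bar g,u$ from Lemma 7. Write $u=a+b$, where $a(y)=\varsigma(x_*-y)/\tau$. Then $b$ has the form required in (T3). By Lemmas 7 and 8 and (3),
$$
\mathbb E_\eta\rho(a)\le16s,\qquad\mathbb E_\eta\rho(b)\le72s,\qquad\mathbb E_\eta[\psi(a)+\psi(b)]\ge-88s.
$$
By (5), the second moments of $\psi(a)$ and $\psi(b)$ are at most $330s<Ks$ under both distributions. Applying (T2) with $t=-1$ and (T3) to both, we obtain
$$
\mathbb E_\kappa[\psi(a)+\psi(b)]\ge-(88+4C_0\Lambda)s.
$$
Furthermore,
$$
u\ge\psi(a)+\psi(b)-3\bigl(\psi(a)^2+\psi(b)^2\bigr)
$$
at every point. This is immediate where $|a|,|b|\le1$. Elsewhere, the right-hand side is at most $-1\le u$. Hence $\mathbb E_\kappa u\ge-C\Lambda s$. Since $\kappa\in\mathcal C$,
$$
\varsigma m(\kappa)\le\mathbb E_\kappa g=\bar g-\tau\,\mathbb E_\kappa u\le\varsigma m(\eta)+C\Lambda\omega.
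$$
Using both signs proves the claim.

*Orlicz classes.* We first show that the two means can differ substantially only through the tail of $\kappa$. We then transfer this tail to a small perturbation of $\eta$.

Let $p=Ks$. If $p\ge1$, then $|J|\le2K\omega$, so assume that $p<1$. The interval $[x_*-\tau,x_*+\tau]$ has $\eta$-probability at least $1-16s\ge s$. Moving mass $s$ from it to zero keeps the distribution in $\mathcal C\cap\mathcal N$. Hence $s(|x_*|-\tau)\le\omega$, that is, $|x_*|\le2\tau$.

Put $q=3\tau$, $a(y)=(y-x_*)/\tau$ and $\bar X=x_*+\tau\psi(a(X))$. Then $|\bar X|\le q$, and by Lemma 8 and (5),
$$
\eta(\bar X\ne X)\le16s,\qquad\kappa(|X|>q)\le\kappa(\bar X\ne X)\le\mathbb E_\kappa\psi(a)^2<p.\tag{6}
$$
Test (T2) gives $|(\mathbb E_\kappa-\mathbb E_\eta)(\bar X-t)_+|\le2C_0\omega$ for all $t$. Taking $t=-q$ gives the same bound for $\bar X$. For $t\ge0$, we have the identity
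$$
(|y|-t)_+=(y-t)_++(y+t)_+-(y+t).
$$
Also, $|\bar X|$ and $|X|\wedge q$ both lie in $[0,q]$, and they agree when $\bar X=X$. With (6), these facts give a universal $C_1$ such that
$$
|(\mathbb E_\kappa-\mathbb E_\eta)((|X|\wedge q)-t)_+|\le C_1\omega\qquad(t\ge0).\tag{7}
$$

Let $W=\mathbb E_\kappa(|X|-q)_+$. We have $\mathbb E_\eta|X-\bar X|\le\tau\,\mathbb E_\eta\rho(a)\le16\omega$ and $\mathbb E_\kappa|X-\bar X|\le W+2qp$. Therefore,
$$
|m(\kappa)-m(\eta)|\le W+C\omega.\tag{8}
$$

It remains to bound $W$. We may assume that $z=(W-C_1\omega)/p>0$. Let $\eta'$ be the distribution under $\eta$ of $X$ clipped to $[-q,q]$, and set
$$
\kappa_\pm=(1-p)\eta'+p\,\delta_{\pm z}.
$$
For $0\le t\le q$, inequality (7) gives
$$
\begin{aligned}
\mathbb E_{\kappa_\pm}(|X|-t)_+&\le\mathbb E_\eta((|X|\wedge q)-t)_++pz\\
&\le\mathbb E_\kappa((|X|\wedge q)-t)_++W=\mathbb E_\kappa(|X|-t)_+.
\end{aligned}
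$$
For $t\ge q$, inequality (6) gives
$$
\mathbb E_{\kappa_\pm}(|X|-t)_+=(pz-pt)_+\le(W-p(t-q))_+\le\mathbb E_\kappa(|X|-t)_+.
$$
Every even convex function has the form $f(y)=f(0)+\int_{[0,\infty)}(|y|-t)_+\,\nu(dt)$ with $\nu\ge0$. Hence $\mathbb E_{\kappa_\pm}f_j\le\mathbb E_\kappa f_j\le B_j$ for all $j$ at once, and $\kappa_\pm\in\mathcal C$.

Finally, $\mathrm{TV}(\kappa_\pm,\eta)\le(K+16)s$. By Lemma 6(b),
$$
2(W-C_1\omega)=m(\kappa_+)-m(\kappa_-)\le2(K+16)\omega.
$$
Thus $W\le C\omega$, and (8) completes the proof. ∎
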